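\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{claim}{Claim}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\kl}{kl}
\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}

\begin{document}
\title{Nearly Tight Sample Complexity for\\ Nash Equilibria in General-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many noisy payoff observations are needed to find an $\eps$-Nash equilibrium of an unknown game with $m$ players and $N=A_1\cdots A_m$ action profiles. Estimating every payoff takes $O(N\ln(N)/\eps^2)$ samples. Earlier lower bounds with a $1/\eps^2$ factor are only linear in the number of actions, and the exponential query lower bounds for many players give only some constant power of $N$. We prove that $N/(\eps^2\,\mathrm{polylog}\,N)$ samples are necessary, for any number of players, any action sets and all $\eps\le1/\mathrm{polylog}\,N$. For general-sum Markov games with $S\ge2m+2$ states, horizon $H$ and a generative model, we deduce that the sample complexity is $\tilde\Theta(H^4SN/\eps^2)$. The proof also covers exact payoffs, where it shows that games with two actions per player need $2^m/\mathrm{poly}(m)$ queries at inverse polynomial accuracy.
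\end{abstract}

\section{Introduction}
Learning an equilibrium from simulated play is a basic task in multi-agent reinforcement learning~\cite{LYBJ21,ZKBY20} and in empirical game theory~\cite{T20}. If player $i$ has $A_i$ actions, the game has $N=\prod_{i=1}^mA_i$ action profiles. Estimating all of their payoffs gives an $\eps$-Nash equilibrium from $\tilde O(N/\eps^2)$ samples. The dependence on $N$ is often called the curse of multiagents.

For coarse correlated equilibria, and for Nash equilibria of two-player zero-sum games, the product can be replaced by a sum~\cite{JLWY21,SMB22}. In Markov games with a generative model, Li et al.~\cite{LCWC22} find these equilibria from $\tilde O(H^4S\sum_iA_i/\eps^2)$ samples. For Nash equilibria of general-sum games, the known upper bounds keep the full product~\cite{LYBJ21,SMCW24}.

The lower bounds that we know of are of two kinds. Bandit arguments give $\Omega(\max_iA_i/\eps^2)$ samples~\cite{MT04}, and the lower bound of~\cite{SMCW24} for Markov games depends on the actions in the same way. The second kind counts exact payoff queries. For two players with $A$ actions each, $\Omega(A^2)$ queries are needed at $\eps=1/(6A)$~\cite{FS16}, and G\"o\"os and Rubinstein~\cite{GR18} prove a bound of $A^{2-o(1)}$ for a small constant $\eps$. For $m$ players with two actions each, Babichenko~\cite{B16} and Rubinstein~\cite{R16} prove bounds of the form $2^{\Omega(m)}$. A query bound cannot simply be multiplied by $1/\eps^2$, because randomized query complexity does not compose for search problems~\cite{GLSS19}. Composition arguments for problems of full query complexity~\cite{CKMPSS23} suggest a route to $A^{2-o(1)}/\eps^2$ for two players, but do not apply to a bound that is a small power of $N$. Bounds of order $A_1A_2/\eps^2$ are known for other tasks, namely Stackelberg equilibria~\cite{BJWX21} and reward-agnostic learning~\cite{ZKBY20}.

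We close this gap up to polylogarithmic factors whenever $\eps\le1/\mathrm{polylog}\,N$. In Section~\ref{sec:normal}, we show that the sample complexity with failure probability $\delta$ is $\tilde\Theta\big((N+\max_iA_i\ln(1/\delta))/\eps^2\big)$. Uniform sampling is therefore nearly optimal at constant confidence, even among centralized adaptive algorithms with unlimited computation. In Section~\ref{sec:markov}, we obtain the rate $\tilde\Theta(H^4SN/\eps^2)$ for Markov games. The lower bounds are our contribution. The upper bounds use standard arguments and are included for completeness.

As in~\cite{HPV89,B16,R16}, we hide a long path in the game so that every equilibrium reveals one of its ends. Routing the path through a network, and comparing it with a copy that has one link removed, are ideas adapted from~\cite{GR18}. The main new step is to encode the path while wasting only a polylogarithmic factor in the number of profiles.

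\section{Model}
There are $m\ge2$ players with $A_1\ge\dots\ge A_m\ge2$ actions. We write $N=\prod_iA_i$ and $\lambda=\log_2N$, so $m\le\lambda$. A game assigns a payoff vector $u(a)\in[0,1]^m$ to each profile $a$, and $u$ extends to product distributions $x=(x_1,\dots,x_m)$ by taking expectations. The \emph{regret} of player $i$ is $\max_{a_i}u_i(a_i,x_{-i})-u_i(x)$. We call $x$ an \emph{$\eps$-Nash equilibrium} if every regret is at most $\eps$, and we use the same term for games with other payoff ranges. In such an equilibrium, the actions of a player that earn at least $g$ less than a best response have total probability at most $\eps/g$.

A learner chooses profiles adaptively. Each choice $a$ returns a \emph{sample}, which is a fresh random vector in $[0,1]^m$ with mean $u(a)$. In a \emph{Bernoulli game}, the coordinates of this vector are independent bits. Learners must halt almost surely on every game. The sample complexity $T^*(\eps,\delta)$ is the least worst-case expected number of samples among learners that, on every game, return an $\eps$-Nash equilibrium with probability at least $1-\delta$.

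A \emph{Markov game} has in addition $S$ states and $H$ steps. At step $h$ in state $\sigma$, profile $a$ gives each player a known reward in $[0,1]$, and the next state is drawn from an unknown distribution $P_h(\cdot\mid\sigma,a)$. A sample is one draw from this distribution for a triple $(h,\sigma,a)$ of the learner's choice. The learner returns a Markov product policy, that is, a product distribution over profiles for each pair $(h,\sigma)$. The policy is an $\eps$-Nash equilibrium if, from every initial state, no player can increase their expected total reward by more than $\eps$ by deviating.

\section{Sample complexity bounds for normal-form games}\label{sec:normal}
The upper bound comes from solving an estimate of the game and then testing the answer. The estimate needs only constant confidence, and the test involves only $\sum_iA_i$ expectations.

\begin{algorithm}[H]
\caption{Estimate and test}\label{alg}
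\begin{algorithmic}
\REPEAT
\STATE Sample every profile $O(\ln(N)/\eps^2)$ times, and let $x$ be a Nash equilibrium of the empirical game;
\STATE Estimate each $u_i(a_i,x_{-i})$ from $O(\ln(N/\delta)/\eps^2)$ fresh samples;
\UNTIL{all regrets computed from these estimates are at most $\eps/2$}
\STATE \textbf{return} $x$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For $\eps\in(0,1)$ and $\delta\le1/4$, we have $T^*(\eps,\delta)=O\big((N\ln N+mA_1\ln(1/\delta))/\eps^2\big)$.
\end{theorem}
\begin{proof}
Consider one round of Algorithm~\ref{alg}. By Hoeffding's inequality, all empirical payoffs are accurate to $\eps/8$ with probability at least $3/4$, and then $x$ is an $\eps/4$-Nash equilibrium. With probability at least $1-\delta/2$, the test estimates all regrets to within $\eps/4$. A round therefore stops with probability at least $1/2$, and it returns a wrong answer with probability at most $\delta/2$. There are at most two rounds in expectation, and $\sum_iA_i\le\min\{N,mA_1\}$.
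\end{proof}

Our main result says that Algorithm~\ref{alg} is nearly optimal.

\begin{theorem}\label{th:lower}
There is an absolute constant $c$ such that, for all $A_1,\dots,A_m$ and all $0<\eps\le\lambda^{-c}$, some distribution $\mathcal D_\eps$ over Bernoulli games has the following property. Any learner that finds an $\eps$-Nash equilibrium of a game drawn from $\mathcal D_\eps$ with probability at least $3/4$ uses at least $N/(\lambda^c\eps^2)$ samples in expectation. With exact payoffs, it needs $N/\lambda^c$ queries. Moreover, for $\delta\le1/4$,
\[T^*(\eps,\delta)=\Omega\Big(\frac{N+A_1\ln(1/\delta)}{\lambda^c\eps^2}\Big).\]
\end{theorem}

The proof needs four lemmas. The first follows from \cite[Lemma 1]{KCG16}, Pinsker's inequality and the bound $\kl(p,q)\le(p-q)^2/(q(1-q))$ on the binary relative entropy.

\begin{lemma}[Change of measure]\label{lem:kl}
Let two Bernoulli games have payoffs in $[1/4,3/4]$ that differ by at most $\Delta$, and only on a set $D$ of profiles. Let $n_D$ be the expected number of samples that a learner takes from $D$ in the first game. If an event determined by the learner's run has probabilities $p$ and $q$ in the two games, then
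\[2(p-q)^2\le\kl(p,q)\le6m\Delta^2n_D.\]
\end{lemma}

The hidden path lives in a box $X=\prod_{j=1}^d\{0,\dots,q_j-1\}$ with all $q_j\ge2$. Let $s\ge\sum_jq_j$ be an integer. In the next three lemmas, $s$ exceeds a large absolute constant, and asymptotic notation refers to $s\to\infty$, uniformly in everything else. Distances in $X$ are Hamming distances. A ball of radius $k$ has at most $s^k$ points, and $|X|\le2^s$. A \emph{line} in direction $j$ is obtained by fixing all coordinates except $j$.

A \emph{track} $\Gamma$ is a vertex-disjoint union of directed paths and cycles in $X$, each with at least one edge. Every edge changes one coordinate by $\pm1$, and we require that:
\begin{enumerate}[label=(\roman*),nosep]
\item one path starts at the origin $\mathbf 0$;
\item every line that meets $\Gamma$ meets it in a single directed subpath, possibly one point, called its \emph{run};
\item every cycle turns at least five times.
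\end{enumerate}
The \emph{ends} of $\Gamma$ are the first and last points of its paths, other than $\mathbf 0$. To \emph{cut} a subpath is to delete its edges and inner points. The next lemma gives a random track whose end cannot be recognized after one short, well-hidden cut.

\begin{lemma}\label{lem:track}
Let $|X|\ge s^{21}$. There is a random track $\Gamma$ with exactly one end, and a random subpath $E$ with at most $s$ points, such that cutting $E$ gives a track $\Gamma'$ and:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Pr[v\in E\mid\Gamma]\le8s^{20}/|X|$ for every $v\in X$;
\item no randomized function of $\Gamma'$ equals the end of $\Gamma$ with probability more than $1/2+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set aside four blocks of consecutive coordinates, called \emph{registers}, each with between $s^4$ and $s^5$ possible values. In each register, fix an injective encoding of $s^4$ colors, with color $0$ encoded by zeros. The other coordinates form a box $Y$ with $|Y|\ge|X|/s^{20}$. Let $n$ be the largest even integer not exceeding $|Y|$.

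We use nodes $0,\dots,n$. Node $i$ will receive a location $y_i\in Y$ and a color. Its point $W_i\in X$ consists of $y_i$ and a copy of its color in each register. We fix $W_0=\mathbf 0$. The \emph{route} of an edge $i\to i'$ goes from $W_i$ to $W_{i'}$ by correcting the coordinates in order, in unit steps. It has at most $s$ points, and its projection on $Y$ does not depend on the colors.

Choose $\ell$ uniformly from $\{1,\dots,n/2\}$. Let $G'$ consist of the two paths $0\to\dots\to\ell$ and $\ell+1\to\dots\to n$. By a fair coin, let $G$ be one of
\[G_{\rm path}=G'+(\ell\to\ell+1),\qquad G_{\rm loop}=G'+(n\to\ell+1).\]
Let $\Gamma$ and $\Gamma'$ be the unions of the routes of $G$ and $G'$, and let $E$ be the route of the added edge. The only end of $\Gamma$ will be $W_n$ in the first case and $W_\ell$ in the second.

\emph{Locations.} Draw $y_1,\dots,y_n$ independently and uniformly, conditioned on every point of $Y$ lying on at most $14s$ projected routes of $G$. This event has probability $1-o(1)$. Indeed, a route between independent uniform locations visits a given point with probability at most $\sum_jq_j/|Y|\le s/|Y|$. All but at most two edges of $G$ split by parity into two classes, with independent routes within each class. By the Chernoff bound, $6s$ or more routes of one class visit the point with probability at most $2^{-6s}$. A union bound over $Y$ completes the estimate.

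\emph{Colors.} Two routes, possibly equal, \emph{conflict} if their projections come within distance one. Require distinct nodes to have different colors whenever they are endpoints of conflicting routes of $G$. A route conflicts with at most $14s^3$ routes, so each node appears in at most $56s^3$ constraints. Valid colorings therefore exist, and we choose one uniformly.

\emph{The result is a track.} We show that two positions that do not lie on a common route are at distance at least two. Each position on a route has an \emph{active} coordinate: it agrees with the route's last point before that coordinate, and with its first point after it. Given two positions, at least two registers avoid both active coordinates.

Suppose that their routes share no node. If the routes do not conflict, the projections are already at distance at least two. If they conflict, those two registers hold different colors at the two positions.

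Suppose instead that the routes are $W\to W'$ and $W'\to W''$, with active coordinates $j$ and $k$ respectively. Neither position is $W'$. If $k<j$, the positions differ from $W'$ in disjoint nonempty sets of coordinates. If $k\ge j$, a register that avoids $j$ and $k$ holds the colors of two different nodes among $W,W',W''$, and these colors are distinct. In both cases the distance is at least two.

So routes meet only at shared nodes, and any two points of $\Gamma$ on a line lie on a common route. If the line contains an inner point of a route, all its points in $\Gamma$ lie on that route. They form a subpath because each coordinate is monotone along the route. Otherwise the line contains at most one node, since the endpoints of a route differ in four registers. This proves (ii). Every route turns at least three times, which gives (iii). The same argument applies to $\Gamma'$.

\emph{Part (a).} In the path case, the locations and colors are independent of $\ell$. In the loop case, their law is invariant under rotating the labels $\ell+1,\dots,n$. Given the case, $\Gamma$ and its division into routes, $E$ is thus uniform among at least $n/2$ routes. A point lies on at most two routes, so it lies on $E$ with probability at most $4/n\le8s^{20}/|X|$.

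\emph{Part (b).} It suffices to show that the laws of $(\ell,W_1,\dots,W_n)$ in the two cases are at total variation distance $o(1)$. In both cases, the law of the locations is within $o(1)$ of the uniform law. Fix $\ell$ and locations that satisfy the congestion bound for both graphs. Each graph imposes at most $112s^3$ constraints that the other does not, since each such constraint involves an endpoint of its added edge. In a uniform valid coloring, the color of a node other than $0$, given all other colors, is uniform on at least $s^4-56s^3$ values. So a uniform valid coloring for either graph is valid for both with probability $1-O(1/s)$. Conditioned on being valid for both, the two colorings have the same law.
\end{proof}

We next turn tracks into games. Suppose that each profile is assigned a fixed \emph{address} $v\in X$ and a fixed \emph{key} $r\in[F]$. Consider games $U^{\Gamma,\rho}$ with payoffs in $[-Z,Z]$, indexed by tracks $\Gamma$ and maps $\rho:X\to[F]$. We call this family a \emph{$Z$-encoding} if it has two properties.
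\begin{enumerate}[label=(E\arabic*)]
\item In every $1$-Nash equilibrium of $U^{\Gamma,\rho}$, some end of $\Gamma$ is the address with probability more than $1/2$.
\item Suppose that cutting a subpath $E$ of $\Gamma$ gives a track $\Gamma'$. Let $C$ be the set of points within distance $3$ of $E$. Then there is a \emph{reference game}, with payoffs in $[-Z,Z]$, that does not depend on the values of $\rho$ on $C$. It agrees with both $U^{\Gamma,\rho}$ and $U^{\Gamma',\rho}$, except at profiles whose address is within distance $6$ of $E$ and whose key is in $\rho(C)$.
\end{enumerate}

Our first encoding is for games in which at most one player has many actions. Two players, called switches, play a coordination game. Their two pure equilibria tell the others to return to the origin or to move forward along the track. Their mixed equilibrium tells the others to move backward. Off the track, only the instruction to return is available, and at the origin only the instruction to move forward is. The player with many actions, called the finder, must supply a key for the track to be visible.

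\begin{lemma}\label{lem:small}
Suppose that there is one player for each coordinate of $X$, two players with actions $\{0,1\}$, and one player with actions $[F]$. Then there is an $s^{O(1)}$-encoding.
\end{lemma}
\begin{proof}
The coordinate players choose the address $v$, the switches choose bits $b,b'$, and the finder chooses the key $r$. A \emph{corner} is a point of $\Gamma$ that is not an inner point of a run. Two corners on a line are the endpoints of its run. Hence a line has at most two corners, and by (iii) no four corners form an axis-parallel rectangle.

Let $\rho_k(v)$ be the set of values of $\rho$ within distance $k$ of $v$. A profile is \emph{lit} if $v$ is a corner and $r\in\rho_3(v)$. Let $I$ indicate that the profile is lit. Let $I^{\rm in}_j$ indicate that it is lit and that $v$ has an incoming edge in direction $j$. Define $I^{\rm out}_j$ likewise for an outgoing edge. Set $L=s^3$ and $M=s^4$. Let $\theta$ equal $L$ on unlit profiles, $-1$ on lit profiles with $v=\mathbf 0$, and $1/2$ on other lit profiles.

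The finder earns $\one[r\in\rho_1(v)]$. The switches earn $b(b'-\theta)$ and $b'(b-\theta)$. Coordinate player $j$ earns
\[\begin{cases}\one[v_j=0]&\text{if }b=b'=0,\\ MI+2I^{\rm out}_j&\text{if }b\ne b',\\ MI+I^{\rm in}_j&\text{if }b=b'=1.\end{cases}\]

For (E2), replace the values of $\rho$ on $C$ by a symbol outside $[F]$. No profile with address in $E$ is then lit, so $\Gamma$ and $\Gamma'$ give the same game. This is the reference game. The replacement affects only profiles with $v$ within distance $3$ of $C$ and $r\in\rho(C)$.

We prove (E1) for $\gamma$-Nash equilibria with $\gamma=s^{-12}$. Dividing the payoffs by $\gamma$ then gives the lemma. Fix such an equilibrium. Let $x$ be the law of the address, and put $\alpha=\E b$, $\beta=\E b'$, $\tau=\E\theta$ and $\kappa=\sqrt\gamma$.

\emph{The switches.} There is a $t\in[0,1]$ within $\kappa$ of both $\alpha$ and $\beta$ such that
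\begin{equation}\label{eq:mode}
t=\tau,\qquad\text{or}\qquad t=0\text{ and }\tau\ge-\kappa,\qquad\text{or}\qquad t=1\text{ and }\tau\le1+\kappa.
\end{equation}
If $\alpha$ and $\beta$ are both within $\kappa$ of $\tau$, take the point of $[0,1]$ nearest to $\tau$. If $\beta>\tau+\kappa$, then $\alpha\ge1-\kappa$. In that case either $\alpha>\tau+\kappa$, which forces $\beta\ge1-\kappa$, or $\beta>\alpha$. So $t=1$ works. The remaining cases are symmetric.

If $t=0$, action $0$ is best for each coordinate player by a margin of $1-o(1)$. Then $x(\mathbf 0)=1-O(d\gamma)$, and the finder plays in $\rho_1(\mathbf 0)$ with probability $1-O(d\gamma)$. This gives $\tau=-1+o(1)$, contradicting~\eqref{eq:mode}. Hence $t>0$ and $\tau\le2$, so the profile is unlit with probability at most $3/L$.

\emph{A heavy corner.} Let $\nu_j$ be the probability that two independent draws from $x_j$ differ. Draw an address and fresh values for two coordinates $j\ne k$. The four combinations of old and fresh values each have law $x$, and they form a rectangle with probability $\nu_j\nu_k$. Thus $\nu_j\nu_k\le12/L$. For all but one $j$, it follows that $\max_ax_j(a)\ge1-\nu_j\ge1-\sqrt{12/L}$. Some line therefore has probability $1-o(1)$, and some corner has probability at least $1/3$.

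If $t\ge0.45$, let $v$ be that corner. If $t<0.45$, let $v=\mathbf 0$, and note that $t=\tau\ge\frac12-\frac32x(\mathbf 0)$. In both cases $x(v)\ge1/30$.

\emph{Negligible actions.} The finder can earn $1-o(1)$ with the key of any point on the heavy line. Keys outside $\rho_1(v)$ earn at most $29/30$, so they have probability $O(\gamma)$. Every key in $\rho_1(v)$ lights all corners within distance $2$ of $v$.

Call action $a$ of coordinate player $j$ \emph{bad} if $(a,v_{-j})$ is not a corner. It leads to a lit profile with probability at most $29/30$. With $w=1-(1-\alpha)(1-\beta)$, its payoff minus the player's current payoff is at most
\[-w\big(M(1/30-3/L)-2\big)+(1-w)\big(\one[a=0]-x_j(0)\big).\]
This is at most $-1/30$. Indeed, if $t\ge0.45$ then $w\ge1/2$, and otherwise $a\ne0$ and $x_j(0)\ge1/30$. So each player's bad actions have probability at most $30\gamma$.

\emph{Motion along the track.} Besides the coordinates of $v$, at most two actions remain. One leads to the next corner and one to the previous corner, and they belong to different players. Let $y_+$ and $y_-$ be their probabilities, taken to be zero if the corner does not exist. Using both leads to a point that is not a corner. Put $\varphi=t^2-4t(1-t)$. When these actions exist, their gains over the corresponding coordinates of $v$ are
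\begin{align*}
g_+&=\phantom{-}(1-y_-)\varphi-y_-M_++(1-t)^2\xi_++o(1),\\
g_-&=-(1-y_+)\varphi-y_+M_-+(1-t)^2\xi_-+o(1).
\end{align*}
Here $|\xi_\pm|\le1$, and $M_\pm\in[M/2,2M]$ if $t\ge0.45$. The error terms are $O(M\kappa+Md\gamma)$. Since $x(v)\ge1/30$, both gains are at most $30\gamma$. Also, $g_\pm\le-1/4$ implies $y_\pm\le4\gamma$.

Suppose that $t<0.45$. Then $v=\mathbf 0$, $y_-=0$ and $\xi_+=-1$, so $g_+=4t^2-2t-1+o(1)\le-1/4$. Hence $y_+\le4\gamma$ and $\tau=-1+o(1)$, a contradiction.

So $t\ge0.45$. If $y_-\ge10/M$, the formula for $g_+$ gives $y_+\le4\gamma$. In any case $y_+y_-\le10/M$, and therefore $\tau\le1/2+O(L/M+Ld\gamma)=1/2+o(1)$. By~\eqref{eq:mode}, two cases remain.
\begin{enumerate}[label=\textit{Case \arabic*.},leftmargin=*]
\item $t=1$. Then $\varphi=1$. If there is a previous corner, $g_-\le-1+o(1)$, so in any case $y_-\le4\gamma$. A next corner would give $g_+=1-o(1)$, which is impossible. So $v$ is the last point of a path.
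\item $t=\tau\in[0.45,1/2+o(1)]$. Then $\varphi\le-0.7$ and $(1-t)^2\le0.31$. If there is a next corner, $g_+\le-1/4$, so in any case $y_+\le4\gamma$. A previous corner would give $g_-\ge1/4$, which is impossible. So $v$ is the first point of a path. It is not $\mathbf 0$, since that would give $\tau=-1+o(1)$.
\end{enumerate}
In both cases $v$ is an end and $x(v)=1-o(1)$.
\end{proof}

When several players have many actions, each must control several coordinates, and could jump between distant parts of the track. The second encoding prevents this by storing the position in the mixed strategies of two players. It uses the simulation of gates through generalized matching pennies from~\cite{DGP09,CDT09}. The new difficulty is that all gates must share a single lookup of the track, since a profile has room for only one address.

\begin{lemma}\label{lem:large}
There is a polynomial $K=K(s)\ge s$ with the following property. Suppose that the coordinates of $X$ are partitioned into sets $J_1,\dots,J_m$, and that player $i$ chooses the coordinates in $J_i$. Suppose that players $1$ and $2$ each also choose an element of $[K]\times[K]\times\{0,1\}$. Then there is an $s^{O(1)}$-encoding with $F=1$.
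\end{lemma}
\begin{proof}
We first give a system of equations whose solutions identify ends. Define
\begin{gather*}
\clip(y)=\min\{1,\max\{0,y\}\},\qquad\ramp_{a,b}(y)=\clip\Big(\frac{y-a}{b-a}\Big),\\
\mix(a,b;\omega)=a+\max\{-s\omega,\min\{s\omega,b-a\}\}.
\end{gather*}
For $a,b\in[0,s]$ and $\omega\in[0,1]$, the last quantity lies between $a$ and $b$. It equals $a$ at $\omega=0$ and $b$ at $\omega=1$.

Let $\theta(v)$ equal $-1$ at $\mathbf 0$, $1/2$ elsewhere on $\Gamma$, and $2$ off $\Gamma$. Consider the run on the line through $v$ in direction $j$. Let $\tail_j(v)$ and $\head_j(v)$ be the $j$th coordinates of its first and last points, or $0$ if there is no run.

The unknowns are $t\in[0,1+o(1)]$ and $z_j\in[0,q_j-1+o(1)]$. Call $v\in X$ \emph{consistent} if $|v_j-z_j|<0.6$ for all $j$. A \emph{reading} of a function on $X$, written with a tilde, is any number between its minimum and maximum over consistent points. Given readings, let $\nu_j$ be the distance from $z_j$ to the nearest integer, let $\bar\nu_j=\max_{k\ne j}\nu_k$, and set
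\begin{align*}
\tau&=\tilde\theta+3\ramp_{0.2,0.3}(\min_j\bar\nu_j),\\
g_j&=\mix\big(\widetilde{\tail}_j,\widetilde{\head}_j;\ramp_{0.6,0.7}(t)\big),\\
g'_j&=\mix\big(g_j,\tilde v_j;\ramp_{0.05,0.1}(\bar\nu_j)\big).
\end{align*}
Writing $\approx$ for equality up to $o(1)$, the system is
\begin{equation}\label{eq:system}
t\approx\clip(2t-\tau),\qquad z_j\approx\mix\big(0,g'_j;\ramp_{0.1,0.2}(t)\big)\quad\text{for all }j.
\end{equation}

\begin{claim}\label{cl:system}
If~\eqref{eq:system} holds for some readings, then exactly one point is consistent, and it is an end.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:system}]
\renewcommand\qedsymbol{$\blacksquare$}
If $t\le0.1$, then $z\approx\mathbf 0$, so $\tau=-1$ and $t\approx1$, a contradiction. Thus $t>0.1$. The first equation then gives $\tau\le1+o(1)$, and either $t\approx1$ or $t\approx\tau$.

Let $j$ maximize $\nu_j$. Then $\bar\nu_j=\min_k\bar\nu_k<0.3$, since otherwise $\tau\ge2$. So all consistent points lie on one line in direction $j$, and the readings of $\tail_j$, $\head_j$ and $v_k$ for $k\ne j$ are exact. Since $\tilde\theta<2$, some consistent point is on $\Gamma$. If $t<0.2$, then $\tilde\theta<1/2$, so $\mathbf 0$ is consistent. In that case $v_k=0$ for $k\ne j$, and $g_j=\tail_j=0$.

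Suppose that $\nu_j\ge0.1$. For $k\ne j$ we have $g'_k=v_k$, so $z_k\approx v_k$, whether or not $t<0.2$. Hence $\bar\nu_j\approx0$, $\tau=\tilde\theta$ and $z_j\approx g_j$. Since $g_j$ lies between $\tail_j$ and $\head_j$, all consistent points are on the run, and $\tau\le1/2$. So $t\approx1$ or $t\le1/2+o(1)$. Either way $g_j$ is an integer, contradicting $\nu_j\ge0.1$.

Thus all $\nu_k<0.1$. There is a unique consistent point $v$, it lies on $\Gamma$, and $\tau=\theta(v)$. So either $t\approx1$, or $t\approx1/2$ and $v\ne\mathbf 0$. Suppose that $t\approx1$ and that $v$ has an outgoing edge in direction $k$. For $l\ne k$ we have $\head_l(v)=v_l$, so $z_l\approx v_l$. Then $\bar\nu_k\approx0$ and $z_k\approx\head_k(v)\ne v_k$, a contradiction. If $t\approx1/2$, the same argument with $\tail$ shows that $v$ has no incoming edge.
\end{proof}

\emph{Gates.} A \emph{gate} $e$ is a variable $p_e$ with an equation $p_e=\clip(\ell_e(p)+\tilde\phi_e)$, where $\ell_e$ is affine and $\phi_e:X\to[0,1]$. We use one gate for each reading, rescaled to $[0,1]$. All other gates have $\phi_e=0$. The values $t$ and $z_j/(q_j-1)$ are gates whose equations express~\eqref{eq:system}. The right-hand sides are built from affine maps and polynomially many maxima and minima of two terms. Each of these takes one gate, because $\max\{a,b\}=a+R\clip((b-a)/R)$ for a polynomial bound $R$ on $|b-a|$. For each $j$ and each $a\in\{0,\dots,q_j-1\}$, we also add a \emph{penalty gate} $(j,a)$ that computes $\clip(30|z_j-a|-16)$.

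After padding, there are $K=s^{O(1)}$ gates, with coefficients of size $s^{O(1)}$. Each right-hand side has a constant number of stages, and each stage is $O(s)$-Lipschitz or is a chain of maxima or minima. So we can fix $\eta=s^{-O(1)}$ such that an error of $\eta$ in every gate causes only $o(1)$ error in~\eqref{eq:system} and in the arguments of the penalty gates.

\emph{The game.} The chosen coordinates form the address $v$. Player $i\in\{1,2\}$ also chooses a gate $e_i$, a guess $e'_i$ and a bit $b_i$. Define $P_e=Kb_1\one[e_1=e]$ and $P'_e=Kb_2\one[e_2=e]$. The payoffs are
\begin{align*}
U_1&=\Lambda\big(\one[e'_1=e_2]-\one[e_1=e'_2]\big)-3\sum_{j\in J_1}P'_{(j,v_j)}+b_1\big(P'_{e_1}-\tfrac12\big),\\
U_2&=\Lambda\big(\one[e'_2=e_1]-\one[e_2=e'_1]\big)-3\sum_{j\in J_2}P_{(j,v_j)}+b_2\big(\ell_{e_2}(P)+\phi_{e_2}(v)-P_{e_2}\big),\\
U_i&=-3\sum_{j\in J_i}P_{(j,v_j)}\qquad\text{for }i\ge3.
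\end{align*}
Let $B=s^{O(1)}$, with $B\ge1$, bound the absolute value of each payoff without its $\Lambda$ term. Set $\kappa=\eta/(10K)$, $\gamma=\kappa^2$ and $\Lambda=4KB/\kappa$. The payoffs depend on $\Gamma$ only through the lines containing $v$. So (E2) holds, with the game of $\Gamma$ as the reference game.

It remains to prove (E1) for $\gamma$-Nash equilibria, after which we divide the payoffs by $\gamma$. Fix such an equilibrium, and let $p=\E P$ and $p'=\E P'$. These values of $p$ define $z$ and $t$.

Let $\pi$ be the law of $e_1$. Since player $2$ may change $e'_2$, we have $\Pr[e_1=e'_2]\ge\max_e\pi_e-\gamma/\Lambda$. Since player $1$ may move $e_1$ to the least likely guess, $\Pr[e_1=e'_2]\le1/K+(2B+\gamma)/\Lambda$. Hence $|\pi_e-1/K|\le4KB/\Lambda=\kappa$ for all $e$. The same holds for $e_2$. In particular, $0\le p_e,p'_e\le1+\eta$.

Fix a gate $e$, and let $\phi^-$ and $\phi^+$ be the extreme readings of $\phi_e$. Assume for now that $\phi_e=0$, or that the address is consistent with probability at least $1-\kappa$. We claim that
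\begin{equation}\label{eq:gate}
\begin{aligned}
\ell_e(p)+\phi^--p_e\ge2\kappa\ &\Longrightarrow\ p_e,p'_e\ge1-\eta,\\
\ell_e(p)+\phi^+-p_e\le-2\kappa\ &\Longrightarrow\ p_e,p'_e\le\eta.
\end{aligned}
\end{equation}
Under the first hypothesis, player $2$ gains at least $\kappa$ by changing $b_2$ from $0$ to $1$ whenever $e_2=e$ and their own coordinates are consistent. Consistency is not needed if $\phi_e=0$. Thus $\Pr[e_2=e,b_2=0]\le2\kappa$, and $p'_e\ge1-3K\kappa$. Player $1$ then gains at least $1/4$ from $b_1=1$ when $e_1=e$. So $\Pr[e_1=e,b_1=0]\le4\gamma$, and $p_e\ge1-\eta$. The second implication is symmetric. Together they give
\[\clip(\ell_e(p)+\phi^-)-\eta\le p_e\le\clip(\ell_e(p)+\phi^+)+\eta,\]
so the equation of gate $e$ holds to within $\eta$ for some reading.

This applies unconditionally to the gates with $\phi_e=0$, which include all gates leading from $z$ to the penalty gates. By~\eqref{eq:gate}, both $p_{(j,a)}$ and $p'_{(j,a)}$ are at least $1-\eta$ when $|z_j-a|\ge0.6$. Both are at most $\eta$ when $a$ is nearest to $z_j$. Replacing an inconsistent coordinate by the nearest value therefore gains at least $3(1-2\eta)-1\ge1$. So the address is consistent with probability at least $1-d\gamma\ge1-\kappa$.

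Our assumption thus holds for every gate, and~\eqref{eq:system} follows. By Claim~\ref{cl:system}, the only consistent address is an end.
\end{proof}

We can now combine the four lemmas.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose first that our action sets admit a $Z$-encoding with $|X|\ge s^{21}$, and that $\eps Z\le1/4$. Draw $(\Gamma,E,\Gamma')$ from Lemma~\ref{lem:track}, and draw $\rho$ uniformly and independently. Let $\mathcal D_\eps$ be the law of the Bernoulli game $\frac12+\eps U^{\Gamma,\rho}$. Rescale the game of $\Gamma'$ and the reference game in the same way.

Consider a learner that succeeds on $\mathcal D_\eps$ with probability at least $3/4$ using $T$ samples in expectation. Its \emph{guess} is the most likely address under its output. By (E1), the guess is the end of $\Gamma$ with probability at least $3/4$.

Call a sample \emph{near} if its address is within distance $6$ of $E$. Given $\Gamma$, the run is independent of $E$. By Lemma~\ref{lem:track}(a), the expected number of near samples is at most $8s^{26}T/|X|$. For the analysis, abort the learner if it requests more than $T'=800s^{26}T/|X|$ near samples. By Markov's inequality, it still finishes with the correct guess with probability at least $0.74$.

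Now run this truncated learner on the reference game. The run is independent of the values of $\rho$ on $C$, and $|C|\le s^4$. So the expected number of near samples with key in $\rho(C)$ is at most $T's^4/F$. Apply Lemma~\ref{lem:kl} with the reference game first and $\Delta=2\eps Z$, and average using Jensen's inequality. On passing to the game of either $\Gamma$ or $\Gamma'$, the probability of finishing with the end of $\Gamma$ as the guess changes by at most
\[\sqrt{12m\eps^2Z^2T's^4/F}.\]
If this were at most $0.05$, the original learner would guess the end of $\Gamma$ from the game of $\Gamma'$ with probability at least $0.64$. This contradicts Lemma~\ref{lem:track}(b). Therefore
\begin{equation}\label{eq:main}
T=\Omega\Big(\frac{F|X|}{ms^{30}Z^2\eps^2}\Big).
\end{equation}
With exact payoffs, the runs coincide until a differing profile is queried. In the reference game this happens with probability at most $T's^4/F$, so the same argument gives $T=\Omega(F|X|/s^{30})$.

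We now fit an encoding to the given action sets. Surplus actions can be made copies of existing ones, which preserves (E1) and (E2). Let $K=K(\lceil3\lambda^2\rceil)$ be as in Lemma~\ref{lem:large}. In the first two cases, assume that $N$ exceeds a large absolute constant.

\begin{enumerate}[label=\textit{Case \arabic*.},leftmargin=*]
\item $A_2\ge2K^2$. Let $B_i=\lfloor A_i/(2K^2)\rfloor$ for $i\le2$, and $B_i=A_i$ otherwise. If $B_i<2m$, give player $i$ one coordinate of size $B_i$, or none if $B_i=1$. Otherwise, choose $k$ with $\lfloor B_i/2^k\rfloor\in[m,2m)$, and give the player one coordinate of this size and $k$ binary coordinates. This uses at least a fraction $m/(m+1)$ of the $B_i$ values. So $|X|\ge N/(48K^4)$ and $\sum_jq_j\le2\lambda+2m^2\le3\lambda^2$. With $s=\lceil3\lambda^2\rceil$ we have $|X|\ge s^{21}$, and Lemma~\ref{lem:large} applies.
\item $A_2<2K^2$ and $\prod_{i\ge4}A_i\ge s^{21}$, where $s=2K^2m$. Apply Lemma~\ref{lem:small}, with player $1$ as the finder and players $2$ and $3$ as the switches. Then $F|X|\ge N/(4K^4)$.
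\item In all remaining situations, $N\le A_1\lambda^{O(1)}$. Let all payoffs be $1/2$, except that one uniformly random action of player $1$ pays that player $1/2+3\eps$. Every $\eps$-Nash equilibrium gives this action probability at least $2/3$. Abort the learner after $100T$ samples, and use the constant game as the reference. There it samples the hidden action at most $100T/A_1$ times in expectation, and identifies it with probability at most $1/2$. Lemma~\ref{lem:kl} gives $T=\Omega(A_1/(m\eps^2))$. With exact payoffs, $T=\Omega(A_1)$.
\end{enumerate}
In the first two cases, $s$, $Z$ and $K$ are $\lambda^{O(1)}$, so~\eqref{eq:main} gives $T\ge N/(\lambda^{O(1)}\eps^2)$. The third case gives the same bound. This proves the first two statements for a large enough $c$.

For the dependence on $\delta$, we use the usual bandit argument~\cite{MT04}. Let action $1$ pay player $1$ the amount $1/2+3\eps$, and let all other payoffs be $1/2$. Raising the payoff of another action to $1/2+6\eps$ changes which action must have probability at least $2/3$. By Lemma~\ref{lem:kl}, each of the other $A_1-1$ actions is sampled $\Omega(\kl(1-\delta,\delta)/(m\eps^2))$ times in expectation. Finally, $\kl(1-\delta,\delta)=\Omega(\ln(1/\delta))$ for $\delta\le1/4$.
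\end{proof}

\section{Sample complexity bounds for Markov games}\label{sec:markov}
For the lower bound, we place independent hard games at many steps and states, and reveal their payoffs only through rare transitions. The upper bound is attained by backward induction in the empirical model. It is essentially the non-robust case of the result of~\cite{SMCW24}, and we give a short proof using the variance argument of~\cite{AMK13}.

\begin{theorem}\label{th:markov}
There is an absolute constant $c'$ such that the following holds for $H\ge2$, $S\ge2m+2$, $0<\eps\le H\lambda^{-c'}$ and $\delta\le1/8$. The worst-case expected number of samples needed to find an $\eps$-Nash equilibrium of a Markov game with probability $1-\delta$ is
\[\text{at least}\quad\frac{H^4SN}{\lambda^{c'}\eps^2}\qquad\text{and at most}\quad O\Big(\frac{H^4SN}{\eps^2}\ln\frac{HSN}{\delta}\Big).\]
\end{theorem}
\begin{proof}
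\emph{Lower bound.} Let $H'=\lfloor H/2\rfloor$ and $\eps'=22m^2\eps/H'$. For a large enough $c'$, we have $\eps'\le\lambda^{-c}$. Use absorbing states $0,\dots,m$. State $i\ge1$ pays player $i$ one unit per step, and all other rewards are zero. The remaining $S'=S-m-1\ge S/2$ states are \emph{live}.

For each $h\le H'$ and each live $\sigma$, draw an independent game $u^{h,\sigma}$ from $\mathcal D_{\eps'}$. The transition from $(h,\sigma,a)$ is as follows.
\begin{itemize}[nosep]
\item With probability $1/(H-h)$, take a sample of $u^{h,\sigma}$ at $a$ and choose a uniform player $i$. Move to state $i$ if that player's bit is $1$, and to state $0$ otherwise.
\item With probability $1/H'-1/(H-h)$, move to state $0$.
\item With probability $1-1/H'$, move to a uniform live state.
\end{itemize}
After step $H'$, the state never changes.

Start from a uniform live state. Under every policy, the state at step $h\le H'$ is live with probability $w_h=(1-1/H')^{h-1}\ge1/e$, and it is then uniform. The value of a policy $\pi$ to player $i$ is therefore
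\[\frac1{mS'}\sum_{h\le H'}\sum_{\sigma\text{ live}}w_h\,u_i^{h,\sigma}(\pi_h(\sigma)).\]
A player can best respond in all these games at once. If $\pi$ is an $\eps$-Nash equilibrium, the sum of the players' regrets in $u^{h,\sigma}$ thus averages at most $em^2\eps/H'$ over the pairs $(h,\sigma)$. By Markov's inequality, $\pi_h(\sigma)$ is an $\eps'$-Nash equilibrium of $u^{h,\sigma}$ for at least $7/8$ of the pairs.

Now take a learner for Markov games that uses at most $T$ samples in expectation. Given a game from $\mathcal D_{\eps'}$, place it at a uniformly random pair, generate the other games ourselves, and simulate the learner. The chosen pair is independent of the resulting Markov game. So we obtain an $\eps'$-Nash equilibrium with probability at least $3/4$. The learner samples the chosen pair at most $T/(H'S')$ times in expectation. Each such call needs a sample of the given game with probability at most $1/H'$. Theorem~\ref{th:lower} gives $T/(H'^2S')\ge N/(\lambda^c\eps'^2)$, as required.

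\emph{Upper bound.} Let $\iota=\ln(2mHSN/\delta)$. Form empirical transitions $\hat P_h$ from $n=\lceil200H^3\iota/\eps^2\rceil$ samples per triple. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, let $\hat\pi_h(\sigma)$ be a Nash equilibrium of the game whose payoffs are the rewards plus $\hat P_h\hat V_{h+1}(\sigma,\cdot)$, and let $\hat V_h(\sigma)$ be its payoff vector.

The function $\hat V_{h+1}$ is independent of $\hat P_h$. By Bernstein's inequality, with probability at least $1-\delta$, every player and triple satisfy
\[|(\hat P_h-P_h)\hat V_{h+1}|\le b_h:=\sqrt{2\iota\,\mathrm{Var}_{P_h}(\hat V_{h+1})/n}+H\iota/n.\]
Fix a player, an initial state, and a Markov policy for that player against $\hat\pi$. Let $V$ be its true value, and take expectations along its true trajectory $\sigma_1,\sigma_2,\dots$. Let $g_h(\sigma)\ge0$ be what it loses relative to $\hat V_h(\sigma)$ in the empirical game at $(h,\sigma)$. Put $G=\sum_h\E g_h$ and $B=\sum_h\E b_h$. Telescoping gives
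\begin{equation}\label{eq:tel}
|\hat V_1(\sigma_1)-V-G|\le B,
\end{equation}
so $G\le H+B$. Let $Y_h=\E[P_h\hat V_{h+1}\mid\sigma_h]$. Telescoping the squares and applying Jensen's inequality,
\[\sum_h\E\,\mathrm{Var}_{P_h}(\hat V_{h+1})\le\sum_h\E[\hat V_h^2-Y_h^2]\le2H\sum_h\E(\hat V_h-Y_h)_+\le2H(G+H+B)\le4H(H+B).\]
By the Cauchy--Schwarz inequality and $\eps\le H$,
\[B\le\sqrt{8\iota H^2(H+B)/n}+H^2\iota/n\le(\eps+B)/5+\eps/200,\]
so $B\le\eps/2$. By~\eqref{eq:tel}, every Markov deviation has value at most $\hat V_1+\eps/2$. The policy $\hat\pi$ itself has $G=0$, so its value is at least $\hat V_1-\eps/2$. Since a best response to Markov policies can be taken to be Markov, $\hat\pi$ is an $\eps$-Nash equilibrium.
\end{proof}

\section{Discussion}
The table lists the resulting rates at constant confidence, for $\eps$ in the ranges of Theorems~\ref{th:lower} and~\ref{th:markov}. Polylogarithmic factors are omitted.

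\begin{table}[H]
\centering
\caption{Complexity of finding an $\eps$-Nash equilibrium}
\begin{tabular}{ll}
\toprule
Setting & Upper and lower bound\\
\midrule
Two players, noisy payoffs & $A_1A_2/\eps^2$\\
$m$ players, noisy payoffs & $\prod_iA_i/\eps^2$\\
$m$ players, exact payoffs & $\prod_iA_i$\\
Markov game, generative model & $H^4S\prod_iA_i/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

The two terms in Theorem~\ref{th:lower} have different sources. Checking a proposed equilibrium costs about $A_1\ln(1/\delta)/\eps^2$ samples. Finding one costs about $N/\eps^2$, as much as estimating the whole game. In Markov games, comparison with~\cite{LCWC22} shows that asking for a Nash equilibrium instead of a coarse correlated equilibrium replaces $\sum_iA_i$ by $\prod_iA_i$ and leaves the powers of $H$, $S$ and $\eps$ unchanged.

The exponent $c$ is large, and we have not tried to reduce it. Our lower bounds also require $\eps$ to be inverse polylogarithmic in $N$, relative to the range of the total payoff. The bounds of~\cite{R16,GR18} hold for constant $\eps$, where ours do not apply. We leave open whether games with two actions per player need $2^{(1-o(1))m}$ samples at constant accuracy. Finally, Theorem~\ref{th:markov} concerns Markov policies, and does not address equilibria in history-dependent policies.

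\end{document}
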